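\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ball}{\mathbb B}
\newcommand{\gap}{\mathsf g}
\newcommand{\err}{\mathsf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
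\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Robust McKean--Vlasov Systems Interacting through Optimal Transport:
Propagation of Chaos for Multivariate Ranks at the Optimal Rate up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\selectlanguage{english}
\maketitle

\begin{abstract}
We consider $N$ diffusions in $\R^d$ whose drifts depend on their multivariate ranks, that is, on the optimal transport plan from their empirical measure to a fixed target. The target is any compactly supported probability measure. The drift is a bounded Lipschitz function of the position, the law, the rank and a loss-aversion signal, with no gradient structure and no sign condition. The diffusion coefficient is bounded, uniformly positive, and Lipschitz in the position and the law. The driving noises are independent and have an uncertain, possibly non-Markovian volatility, which is bounded, elliptic and can be forecast with H\"older accuracy. On a finite horizon, and for initial positions with an exponential moment, we bound the mean square distance to the McKean--Vlasov limit by a constant times the sum of the initial error and $N^{-2/(d\vee2)}(\log N)^{d+8}$. For the empirical measure this is optimal up to the logarithm. The estimate also controls trajectories and time-integrated rank errors, is uniform over the non-dominated family of models, and extends to the joint limit with a vanishing Yosida parameter. The proof rests on a Lipschitz estimate for ranks integrated along noisy paths, which needs no regularity of the transport maps.
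\end{abstract}

\begin{otherlanguage}{french}
\noindent\textbf{R\'esum\'e.}
Nous consid\'erons $N$ diffusions dans $\R^d$ qui interagissent par le transport optimal de leur mesure empirique vers une cible quelconque \`a support compact. Les coefficients sont born\'es et lipschitziens, la matrice de diffusion est uniform\'ement positive, et la volatilit\'e incertaine est born\'ee, elliptique et admet une pr\'evision h\"old\'erienne. En horizon fini et sous une condition de moment exponentiel, l'erreur quadratique de champ moyen est contr\^ol\'ee par l'erreur initiale et par $N^{-2/(d\vee2)}(\log N)^{d+8}$. Pour la mesure empirique, cette vitesse est optimale au facteur logarithmique pr\`es.
\end{otherlanguage}

\section{Introduction}

\subsection{Background and motivation}

Diffusions on the line that interact through their ranks are among the best understood particle systems with a discontinuous drift. The rank is read from the empirical distribution function, the limiting distribution function solves a scalar parabolic equation, and propagation of chaos can be proved and quantified through that equation \cite{BT,Shk,JR}. In $\R^d$ ranks are defined by optimal transport \cite{CGHH}. One fixes a target $\mu^\star$, and the rank of a point $x$ in a population $\mu$ is its image $\nabla\phi_\mu(x)$ under the Brenier map from $\mu$ to $\mu^\star$. The rank is then tied to the density by a Monge--Amp\`ere equation, and the one-dimensional arguments are lost.

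Our starting point is the asymmetric loss aversion functional of Kayembe, Mabela, Bosonga and Mbuyi \cite{KMBM},
\begin{equation}\label{eq:ALA}
\Phi_{\rm ALA}(x,\mu)=\vartheta\bigl(x-\Upsilon(\mu)\bigr)+\frac\varepsilon2|x|^2+\frac\beta2W_2^2(\mu,\mu^\star).
\end{equation}
Here $\vartheta$ is convex, piecewise linear and positively homogeneous, and $\Upsilon(\mu)\in\R^d$ is a collective reference. These authors feed $\partial_x\Phi_{\rm ALA}$ into a backward equation attached to a Lipschitz forward equation. They ask for particle estimates that are uniform in the Yosida parameter. For a related threshold signal, such estimates are derived from occupation conditions in \cite{KNMB}.

The last term of \eqref{eq:ALA} does not affect the dynamics in \cite{KMBM}, because the subdifferential is taken with the law frozen. In a finite population, however, each agent moves the law. The gradient of the total penalty $\frac{N\beta}2W_2^2(\mu^N,\mu^\star)$ with respect to the position $x^i$ is $\beta(x^i-R^i)$, where $R^i$ is the multivariate rank of agent $i$. This force is of order one. A population that responds to the penalty is therefore a multivariate rank-based diffusion, and we ask how fast it approaches its mean-field limit.

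The closest earlier result is due to Berman and \"Onnheim \cite{BO}. They prove propagation of chaos, without a rate, for stochastic gradient flows of semiconvex energies with additive noise. One of their limits has the drift $-\nabla\phi_\mu$. The penalty in \eqref{eq:ALA} produces the opposite sign, for which convexity gives no contraction. Barycentres of transport cells serve as particle forces in \cite{GM}, and uniqueness for the related semigeostrophic equation is obtained in \cite{CM} after entropic regularization. The results for irregular interactions in \cite{Lac,HRZ} concern drifts built from kernels, or Lipschitz in total variation. Ranks are of neither kind: for a two-point target they jump across a hyperplane that moves with $\mu$. To our knowledge, no rate for exact multivariate ranks has been published for $d\ge2$.

\subsection{The model under study}

The limiting equation is
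\begin{equation}\label{eq:MV}
\begin{cases}
dX_t=b(t,X_t,\mu_t,S_t)\,dt+\sigma(t,X_t,\mu_t)\,dB_t,\qquad \mu_t=\mathcal L(X_t),\\[3pt]
S_t=(\Gamma_t,R_t)=\mathsf S_t(X_t,\mu_t),\qquad
\mathsf S_t(x,\mu):=\bigl(\nabla\vartheta(x-\Upsilon_t(\mu)),\,\nabla\phi_\mu(x)\bigr).
\end{cases}
\end{equation}
The noise $B$ is a martingale with uncertain quadratic variation $d\langle B\rangle_t=a_t\,dt$. We call $S$ the signal. Its two components are the loss-aversion signal $\Gamma$ and the rank $R$.

In the particle system the target is divided optimally into $N$ parts of equal mass, and the rank of a particle is the barycentre of its part. If $d=1$ and $\mu^\star$ is uniform on $[0,1]$, the $k$-th particle from the left has rank $(k-\frac12)/N$, as in the classical model. The drift associated with \eqref{eq:ALA} is $-\Gamma-\varepsilon x-\beta(x-R)$. Its linear part is removed in Remark~\ref{rem:linear}.

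\subsection{Analytical difficulties and strategy}

The first difficulty is that ranks are unstable. Take $\mu^\star=\frac12(\delta_{e_2}+\delta_{-e_2})$ and a symmetric random sign $\epsilon$. The variables $\epsilon(e_1+re_2)$ and $\epsilon(e_1-re_2)$ have opposite ranks for every $r>0$. Even for a fixed regular source, transport maps depend on the target only in a H\"older way \cite{DM,WW1}. The synchronous coupling of \cite{Szn}, by contrast, needs a Lipschitz bound.

We obtain such a bound after integration in time. Restriction to lines bounds a squared difference of ranks by a duality gap times a weight. This weight is no more singular than the surface measure of a hypersurface, so its time integral along a noisy path behaves like a local time. Optimality then makes the integrated gap quadratic in the distance between the paths.

The second difficulty is that this argument needs potentials that are known in advance. The potential of the particle system depends on the particle at which it is evaluated. A cruder inequality involving only one potential avoids this, but it loses a logarithm, and Gronwall's lemma would turn that logarithm into a loss of the rate. We use the cruder inequality only on intervals of length about $(\log N)^{-2}$. On each of them we compare the particles with a McKean--Vlasov equation restarted from their current positions. The Lipschitz estimate then carries each local error to the final time.

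The third difficulty is that the volatility is not Markovian, so no Kolmogorov equation is available. We prove the required density bounds directly.

Several devices come from earlier work. Interpolation of dual potentials is used in \cite{DM}, and duality gaps control transport maps in \cite{WW2}. Difference quotients along interpolated solutions are classical in the theory of irregular drifts \cite{Ver}. Our oscillation function is close to the maximal functions of \cite{CDL} and to the estimates of \cite{CDM}. Freezing the volatility to obtain densities follows \cite{FP}, and bounding a transport cost by a flux follows \cite{AST,Pey}. The division into consistency and stability is in the spirit of \cite{MMW}.

\subsection{Main contributions}

All results are on a finite horizon and use the assumptions of Section~\ref{sec:frame}. The target is compactly supported, $b$ and $\sigma$ are bounded and Lipschitz, $\sigma$ is uniformly positive, and the volatility satisfies \eqref{eq:forecast}.

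\step{Propagation of chaos at the optimal rate up to logarithms.}
Let $\lambda\in[0,1]$ be the Yosida parameter, with $\lambda=0$ for the exact system, and put $h=N^{-1/(d\vee2)}\vee\lambda$. For initial positions with an exponential moment, Theorem~\ref{thm:main} gives
\[
\sup_{t\le T}\E\,W_2^2(\mu^N_t,\mu_t)\le C\Bigl(\E\,W_2^2(\mu^N_0,\mu_0)+h^2\log^{d+8}(e/h)\Bigr),
\]
uniformly over the admissible models. The same bound holds for trajectories and for time-integrated signal errors. For $d\ge2$ the left side is always at least $c\,(\E W_2^2(\mu_0^N,\mu_0)+N^{-2/d})$. Convergence, with a weaker bound, holds for independent samples from any initial law with a second moment.

\step{A Lipschitz estimate for ranks along noisy paths.}
Theorem~\ref{thm:rank} bounds the integrated difference of the ranks of two elliptic It\^o processes, driven by the same noise and with forecastable coefficients, by the distance between the processes. It yields well-posedness and Lipschitz stability of \eqref{eq:MV}, with a law-dependent diffusion coefficient and a random volatility (Theorem~\ref{thm:wp}).

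\step{Assignment ranks and the backward component.}
We deduce convergence when ranks are defined by optimal assignment to a grid, with an additional error due to the grid (Corollary~\ref{cor:grid}). For independent, identically distributed initial positions, the main bound also holds for Lipschitz backward equations driven by the unregularized signals (Corollary~\ref{cor:back}).

\subsection{Organization of the paper}

Section~\ref{sec:frame} contains the setting. Section~\ref{sec:var} proves two deterministic lemmas on convex functions. Section~\ref{sec:forward} treats the limiting equation and Section~\ref{sec:chaos} the particle system. Section~\ref{sec:disc} describes what remains open.

\section{Robust framework, multivariate ranks and assumptions}\label{sec:frame}

Fix $d\ge1$, $T>0$, $L>1$, $\alpha\in(0,\frac12]$ and finite constants $(L_q)_{q\ge2}$. Unless stated otherwise, the positive constants $C$ and $c$ depend only on these data. We write $\Ball(x,r)$ for an open ball, $\E_s=\E[\,\cdot\mid\F_s]$, and $\|V\|_{q|s}=(\E_s|V|^q)^{1/q}$. For processes we use
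\[
\|X\|_{u,t}=\Bigl(\E\sup_{u\le r\le t}|X_r|^2\Bigr)^{1/2},\qquad
\nn{S}_{u,t}=\Bigl(\E\Bigl(\int_u^t|S_r|\,dr\Bigr)^2\Bigr)^{1/2}.
\]

\subsection{Admissible models}

\begin{definition}
An admissible model $P$ is a filtered probability space satisfying the usual conditions, with trivial initial $\sigma$-field, that carries a $d$-dimensional Brownian motion $W$ and a progressively measurable symmetric matrix process $a$ such that
\begin{equation}\label{eq:forecast}
L^{-1}I_d\le a_t\le LI_d,\qquad \|a_t-\E_sa_t\|_{q|s}\le L_q(t-s)^\alpha\quad(s<t,\ q\ge2).
\end{equation}
We set $B_t=\int_0^ta_r^{1/2}dW_r$ and denote the family of admissible models by $\mathcal P$.
\end{definition}

Initial positions are independent of the model and are added to the filtration at time zero. This preserves \eqref{eq:forecast}. As in \cite{KMBM}, equations are solved under each model separately.

Every deterministic Borel function $a$ with the stated bounds is admissible. The laws of $B$ therefore form a non-dominated family. For suitable constants, $\mathcal P$ also contains rough volatility models $a_t=A\bigl(t,\int_0^t(t-r)^{H-1/2}dW_r\bigr)$, with $A$ Lipschitz in its second variable and $H\ge\alpha$.

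\subsection{Assumptions}

\begin{hypothesis}[Target and reference]\label{H1}
The probability measure $\mu^\star$ is supported in $\{|p|\le L\}$. The function $\vartheta:\R^d\to\R$ is convex and $L$-Lipschitz. The reference is $\Upsilon_t(\mu)=\int\chi_t\,d\mu$, where $\chi:[0,T]\times\R^d\to\R^d$ is Borel and $L$-Lipschitz in space.
\end{hypothesis}

\begin{hypothesis}[Drift]\label{H2}
The map $b:[0,T]\times\R^d\times\mathcal P_2(\R^d)\times\R^{2d}\to\R^d$ is Borel, bounded by $L$, and $L$-Lipschitz in its last three variables. The space $\mathcal P_2(\R^d)$ carries the distance $W_2$.
\end{hypothesis}

\begin{hypothesis}[Diffusion]\label{H3}
The map $\sigma(t,x,\mu)$ is Borel, $L$-Lipschitz in $(x,\mu)$, and takes values in the convex set
\[
\mathsf V=\{v\in\R^{d\times d}:\ |vz|\le L|z|\ \text{ and }\ z\cdot vz\ge L^{-1}|z|^2\ \text{ for all }z\}.
\]
\end{hypothesis}

These three hypotheses are in force throughout.

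\subsection{Potentials and duality gaps}

Let $\cK$ be the set of convex $L$-Lipschitz functions on $\R^d$. For $\phi\in\cK$, the symbol $\nabla\phi(x)$ denotes the subgradient of minimal norm, which is Borel in $(\phi,x)$. The Fenchel gap is
\begin{equation}\label{eq:D}
D_\phi(x,p)=\phi(x)+\phi^*(p)-x\cdot p=\sup_z\{\phi(x)-\phi(x+z)+z\cdot p\}\in[0,\infty].
\end{equation}
It is convex in $p$ and vanishes exactly when $p\in\partial\phi(x)$. By convexity of $\phi$,
\begin{equation}\label{eq:breg}
D_\phi(x',\nabla\phi(x))\le|x'-x|\,|\nabla\phi(x')-\nabla\phi(x)|.
\end{equation}

For $\mu\in\mathcal P_2(\R^d)$, Kantorovich duality \cite[Theorem 5.10]{Vil} gives
\begin{equation}\label{eq:dual}
\cC(\mu):=\max_{\pi\in\Pi(\mu,\mu^\star)}\int x\cdot p\,d\pi
=\min_{\phi\in\cK,\ \phi(0)=0}\Bigl\{\int\phi\,d\mu+\int\phi^*d\mu^\star\Bigr\}.
\end{equation}
One may restrict to $\cK$ because any optimal $\phi$ can be replaced by $\sup_{|p|\le L}(x\cdot p-\phi^*(p))$. The set of competitors is compact for local uniform convergence. The minimized functional is jointly lower semicontinuous, and $\cC$ is continuous. The minimizers therefore have a closed graph, and we fix a Borel selection $\mu\mapsto\phi_\mu$.

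If $\mu$ has a density, $(\mathrm{id},\nabla\phi_\mu)_\#\mu$ is the unique optimal plan. Solutions of \eqref{eq:MV} will have densities at positive times, so the selection does not affect the equation.

For $\mu,m\in\mathcal P_2(\R^d)$, we measure how far the potential of $m$ is from being optimal for $\mu$ by
\begin{equation}\label{eq:gap}
\gap(\mu|m)=\int\phi_m\,d\mu+\int\phi_m^*\,d\mu^\star-\cC(\mu)=\min_{\pi\in\Pi(\mu,\mu^\star)}\int D_{\phi_m}d\pi .
\end{equation}
The minimum is attained by every optimal plan for $\mu$. Both $\gap(\mu|m)$ and $W_2^2(\mu,m)$ are suprema of affine functions of $\mu$, so Jensen's inequality applies to them.

\section{Variational analysis of the rank operator}\label{sec:var}

For a nonnegative function or measure $w$ on $\R^d$, put
\[
[w]=\sup_{x\in\R^d,\ 0<r\le1}r^{1-d}\int_{\Ball(x,r)}w .
\]
If the integral of $w$ along almost every line parallel to one coordinate axis is at most $K$, then $[w]\le2^{d-1}K$. For $\phi\in\cK$, the divergence theorem gives
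\begin{equation}\label{eq:hess}
[\,|\nabla^2\phi|\,]\le[\Delta\phi]\le C .
\end{equation}

\subsection{Comparison of two potentials}

\begin{lemma}[Midpoint potential]\label{lem:mid}
Let $\phi_0,\phi_1\in\cK$ have conjugates that are finite at a common point, and set
\[
\bar\phi(x)=\inf_z\tfrac12\bigl(\phi_0(x+z)+\phi_1(x-z)\bigr),\qquad
w_0(x)=\frac{|\nabla\bar\phi(x)-\nabla\phi_0(x)|^2}{D_{\phi_1}(x,\nabla\phi_0(x))},
\]
with $0/0=0$. Then $\bar\phi\in\cK$ and $[w_0]\le C$.
\end{lemma}

\begin{proof}
The assumption makes $\bar\phi$ finite. It is convex and $L$-Lipschitz, and $\bar\phi^*=\frac12(\phi_0^*+\phi_1^*)$.

\step{Reduction to a symmetric gap.}
Fix $x$, and let $p_0=\nabla\phi_0(x)$ and $\bar p=\nabla\bar\phi(x)$. The quantity $D_{\phi_0}(x,p)+D_{\phi_1}(x,p)-2D_{\bar\phi}(x,p)$ does not depend on $p$ in the domain of $\bar\phi^*$. Its value at $\bar p$ is at least $D_{\phi_0}(x,\bar p)$. If $D_{\phi_1}(x,p_0)$ is finite, we may also evaluate it at $p_0$. In all cases,
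\[
H(x):=D_{\phi_0}(x,\bar p)+D_{\bar\phi}(x,p_0)\le D_{\phi_1}(x,p_0).
\]

\step{Restriction to a line.}
Fix a line parallel to $e_j$, with coordinate $z$. Let $u$ and $\bar u$ be the right derivatives of $\phi_0$ and $\bar\phi$ along it. For $y\in(-L,L)$, let $I_y$ be the open interval with endpoints $z(y)=\inf\{u>y\}$ and $\bar z(y)=\inf\{\bar u>y\}$ in $[-\infty,\infty]$.

Consider a point $x$ of the line at which both functions are differentiable, and suppose that $u(z)<\bar u(z)$. For $u(z)<y<\bar u(z)$ we have $\bar z(y)<z<z(y)$. Restricting the supremum in \eqref{eq:D} to multiples of $e_j$ gives
\begin{align*}
D_{\phi_0}(x,\bar p)&\ge\int_z^\infty(\bar u(z)-u(z'))_+\,dz'=\int_{u(z)}^{\bar u(z)}(z(y)-z)\,dy,\\
D_{\bar\phi}(x,p_0)&\ge\int_{-\infty}^z(\bar u(z')-u(z))_+\,dz'=\int_{u(z)}^{\bar u(z)}(z-\bar z(y))\,dy.
\end{align*}
Thus $H(x)\ge\int_{u(z)}^{\bar u(z)}|I_y|\,dy$. By the Cauchy--Schwarz inequality,
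\[
\frac{(\bar u(z)-u(z))^2}{H(x)}\le\int_{-L}^L\frac{\mathbf 1_{I_y}(z)}{|I_y|}\,dy .
\]
The case $u(z)>\bar u(z)$ is symmetric. The right side has integral at most $2L$ in $z$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{One potential at a finite resolution}

\begin{lemma}[Oscillation function]\label{lem:osc}
Let $0<h\le1$ and $\ell=\log(e/h)$. There are functions $\Theta_\phi(x)\ge1$, continuous in $(\phi,x)\in\cK\times\R^d$, such that $[\Theta_\phi]\le C\ell$ and
\begin{equation}\label{eq:osc}
\operatorname{diam}\partial\phi\bigl(\overline{\Ball}(x,r)\bigr)\le r\,\Theta_\phi(x)\qquad(r\ge h).
\end{equation}
Moreover, for all $x,x',p$, with $\omega=2\Theta_\phi(x)(|x-x'|+h)^2$,
\begin{gather}
|p-\nabla\phi(x)|\le2\sqrt{\Theta_\phi(x)D_\phi(x,p)}+h\,\Theta_\phi(x),\label{eq:onesided}\\
D_\phi(x',p)\le2D_\phi(x,p)+\omega,\qquad D_\phi(x,p)\le2D_\phi(x',p)+\omega.\label{eq:triangle}
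\end{gather}
\end{lemma}

\begin{proof}
Let $r_n=2^nh$ for $0\le n\le n_0$, where $n_0\le C\ell$ is the first index with $r_{n_0}\ge1$. Put
\begin{gather*}
\delta_{n,j}(x)=\phi(x+2\sqrt d\,r_ne_j)+\phi(x-2\sqrt d\,r_ne_j)-2\phi(x),\\
\Theta_\phi=2L+4\sum_{n,j}r_n^{-2}\delta_{n,j}.
\end{gather*}
The integral of $\delta_{n,j}$ along a line parallel to $e_j$ is at most $8dLr_n^2$. Hence $[\Theta_\phi]\le C\ell$.

Subtract from $\phi$ an affine function that supports it at $x$. The result is nonnegative, and it is at most $\sum_j\delta_{n,j}(x)$ on the convex hull of the points $x\pm2\sqrt d\,r_ne_j$. This hull contains $\overline\Ball(x,2r_n)$. The subgradients on $\overline\Ball(x,r_n)$ therefore have norm at most $r_n^{-1}\sum_j\delta_{n,j}(x)$. For $h\le r\le1$, choosing $r\le r_n\le2r$ gives \eqref{eq:osc}. For $r>1$ the term $2L$ suffices.

In \eqref{eq:D}, take $z$ of length $r\ge h$ in the direction of $p-\nabla\phi(x)$. By \eqref{eq:osc},
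\[
D_\phi(x,p)\ge r|p-\nabla\phi(x)|-r^2\Theta_\phi(x).
\]
The choice $r=h+(D_\phi(x,p)/\Theta_\phi(x))^{1/2}$ gives \eqref{eq:onesided}. Finally,
\begin{align*}
D_\phi(y+z,p)+D_\phi(y-z,p)&=2D_\phi(y,p)+\phi(y+z)+\phi(y-z)-2\phi(y)\\
&\le2D_\phi(y,p)+|z|\,|\nabla\phi(y+z)-\nabla\phi(y-z)|.
\end{align*}
Take $(y,y+z)=(x,x')$ or $(x',x)$. In both cases $y\pm z\in\overline\Ball(x,2|z|+h)$, and \eqref{eq:triangle} follows from \eqref{eq:osc}.
\end{proof}

\section{Well-posedness and stability of the rank-based dynamics}\label{sec:forward}

In this section we fix a starting time $s<T$ and a $\sigma$-field $\cG\subset\F_s$. We use \eqref{eq:forecast}, but not the triviality of the initial $\sigma$-field. Laws are conditioned on $\cG$ so that the equation can later be restarted from a random configuration.

\subsection{Occupation estimates}

Let $\cX$ be the class of processes on $[s,T]$ of the form
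\[
X_t=X_s+\int_s^t\mathsf b_r\,dr+\int_s^tv_r\,dB_r,\qquad X_s\in L^2(\F_s),
\]
where $\mathsf b$ and $v$ are progressively measurable, $|\mathsf b|\le L$, $v\in\mathsf V$, and
\begin{equation}\label{eq:v}
\|v_t-\E_uv_t\|_{q|u}\le L'_q(t-u)^\alpha\qquad(s\le u<t,\ q\ge2).
\end{equation}
The bounds on $\mathsf b$, $v$ and $a$ alone imply
\begin{equation}\label{eq:tail}
\|X_t-X_u\|_{q|u}\le C_q(t-u)^{1/2},\qquad P(|X_t-X_u|>r\mid\F_u)\le Ce^{-cr^2}.
\end{equation}
We can therefore choose the constants $L'_q$ so that $\sigma(t,X_t,m_t)$ satisfies \eqref{eq:v} whenever $X$ satisfies \eqref{eq:tail} and the flow $m$ is $\F_s$-measurable. The class $\cX$ is convex.

\begin{lemma}[Conditional densities]\label{lem:dens}
Let $X\in\cX$, $s\le u<t\le T$ and $\tau=t-u$. The conditional law of $X_t$ given $\F_u$ has a density bounded by $C\tau^{-d/2}$. For every $\F_u\otimes\mathcal B(\R^d)$-measurable $w\ge0$,
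\begin{equation}\label{eq:dens}
c\,\tau^{-d/2}\int_{\Ball(X_u,3\sqrt\tau)}w\ \le\ \E_uw(X_t)\ \le\ C\tau^{-1/2}[w].
\end{equation}
\end{lemma}

\begin{proof}
First let $w\ge0$ be deterministic, continuous and compactly supported. Put $w_*=\sup_x\int_{\Ball(x,1)}w$, and let $G_\Sigma$ be the centred Gaussian density with covariance $\Sigma$.

The forecast $\varsigma^r_z=(\E_rv_z)(\E_ra_z)^{1/2}$, $z\ge r$, is bounded and has a bounded inverse. The square root is Lipschitz on uniformly positive symmetric matrices, so
\[
\|v_za_z^{1/2}-\varsigma_z^r\|_{q|r}\le C_q(z-r)^\alpha.
\]
Set $\Sigma^r_{r'}=\int_{r'}^t\varsigma^r_z(\varsigma^r_z)^\top dz$ and $U_r=(G_{\Sigma^r_r}*w)(X_r)$.

\step{One step.}
Let $u\le r<t$, $\delta=t-r$ and $r'=r+\delta/2$. Define
\[
\tilde X=X_r+\int_r^{r'}\varsigma_z^r\,dW_z,\qquad g=G_{\Sigma^{r'}_{r'}}(\cdot-X_{r'}),\qquad\tilde g=G_{\Sigma^r_{r'}}(\cdot-\tilde X).
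\]
Then $U_{r'}=\int gw$. Also $\E_r\int\tilde gw=U_r$, because $\tilde X$ is conditionally Gaussian. We have
\[
\|X_{r'}-\tilde X\|_{q|r}\le C_q\delta^{1/2+\alpha},\qquad\|\Sigma^{r'}_{r'}-\Sigma^r_{r'}\|_{q|r}\le C_q\delta^{1+\alpha}.
\]
Take $q=(d+1)/\alpha$. Outside an event of conditional probability at most $C\delta^{(d+1)/2}$, these two differences are at most $\delta^{(1+\alpha)/2}$ and $\delta^{1+\alpha/2}$. Both covariances are comparable to $\delta I_d$. Off the exceptional event we thus have
\[
|\log(g/\tilde g)(x)|\le C\delta^{\alpha/2}\bigl(1+|x-\tilde X|^2/\delta\bigr).
\]
Hence $|g-\tilde g|\le C\delta^{\alpha/4}\tilde g$ where $|x-\tilde X|^2\le\delta^{1-\alpha/4}$. Elsewhere,
\[
g+\tilde g\le C\exp(-c\delta^{-\alpha/4})\,G_{C\delta I_d}(\cdot-\tilde X).
\]
On every event, each of these Gaussian densities integrates $w$ to at most $C\delta^{-d/2}w_*$. Altogether,
\[
|\E_rU_{r'}-U_r|\le C\delta^{\alpha/4}(U_r+w_*).
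\]

\step{Iteration.}
Let $r_n=t-2^{-n}\tau$ and $y_n=\E_uU_{r_n}+w_*$. Then $|y_{n+1}-y_n|\le C(2^{-n}\tau)^{\alpha/4}y_n$, and $U_{r_n}\to w(X_t)$ boundedly. Therefore
\begin{equation}\label{eq:compare}
|\E_uw(X_t)-U_u|\le C\tau^{\alpha/4}(U_u+w_*).
\end{equation}
By separability, a regular conditional law of $X_t$ almost surely satisfies this for all such $w$ at once. Since $w_*\le\int w$, it has a density bounded by $C\tau^{-d/2}$. Truncation and mollification do not increase $w_*$, so \eqref{eq:compare} extends to Borel $w$ with $w_*<\infty$, and then to $\F_u$-measurable $w$.

\step{The two bounds.}
A covering by balls of radius $\sqrt\tau\wedge1$ gives $U_u\le C\tau^{-1/2}[w]$. Since $w_*\le[w]$, the upper bound follows.

If $w$ is supported in $\Ball(X_u,5\sqrt\tau)$, then $U_u\ge c\tau^{-d/2}\int w$. For $\tau$ below a constant $\tau_0$, \eqref{eq:compare} thus gives the lower bound with $5$ in place of $3$. For $\tau>\tau_0$, divide $[u,t]$ into $n=\lceil T/\tau_0\rceil$ equal steps. Apply the short-time bound successively to balls of radius $\sqrt{\tau/n}$, centred at equally spaced points of the segment from $X_u$ to any given point of $\Ball(X_u,3\sqrt\tau)$. Points of consecutive balls are less than $5\sqrt{\tau/n}$ apart, so the conditional density is at least $c$ on the last ball.
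\end{proof}

We call a progressively measurable process $k\ge0$ a \emph{$K$-weight} if
\[
\E_uk_t\le K(t-u)^{-1/2}\qquad(s\le u<t\le T).
\]
By Lemma~\ref{lem:dens}, $w_t(X_t)$ is a $CK$-weight when $X\in\cX$, the family $(w_t)$ is jointly measurable with respect to $\F_s$ and $(t,x)$, and $[w_t]\le K$. The next lemma is a form of the energy inequalities for increasing processes \cite{DelMey}.

\begin{lemma}[Integration against a weight]\label{lem:weight}
Let $k$ be a $K$-weight, $s\le u<t\le T$ and $\kappa=2K\sqrt{t-u}$. For every continuous adapted $\eta$ and every progressively measurable $D\ge0$,
\[
\E\int_u^tk_r\eta_r^2\,dr\le\kappa\|\eta\|_{u,t}^2,\qquad
\nn{\sqrt{kD}}_{u,t}^2\le4\kappa\,\E\int_u^tD_r\,dr,\qquad
\nn{k\eta}_{u,t}\le2\kappa\|\eta\|_{u,t}.
\]
\end{lemma}

\begin{proof}
By truncation we may assume that all processes are bounded. Let $\bar\eta_r=\sup_{[u,r]}\eta^2$, and let $(r_j)_{j\ge0}$ be a partition of $[u,t]$. With the convention $\bar\eta_{r_{-1}}=0$,
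\[
\E\sum_j\bar\eta_{r_j}\int_{r_j}^{r_{j+1}}k_r\,dr
=\E\sum_j(\bar\eta_{r_j}-\bar\eta_{r_{j-1}})\,\E_{r_j}\!\int_{r_j}^tk_r\,dr\le\kappa\,\E\bar\eta_t .
\]
Refining the partition gives the first inequality. Apply it to $A_r=\int_u^r\sqrt{kD}$ to obtain
\[
\E A_t^2=2\,\E\int_u^tA_r\sqrt{k_rD_r}\,dr\le2(\kappa\,\E A_t^2)^{1/2}\Bigl(\E\int_u^tD_r\,dr\Bigr)^{1/2}.
\]
This is the second inequality. The third follows by taking $D=k\eta^2$.
\end{proof}

\begin{lemma}[Difference quotients]\label{lem:quot}
Let $f_t(x)$, $c_t^0$ and $c_t^1$ be jointly measurable with respect to $\F_s$ and their arguments. Suppose that $f$ is bounded and that its distributional derivative in $x$ is a measure with $[\,|\nabla f_t|\,]\le K$. For $X^0,X^1\in\cX$ there is a $CK$-weight $k$ such that
\[
|f_t(X_t^1-c_t^1)-f_t(X_t^0-c_t^0)|\le k_t\bigl(|X_t^1-X_t^0|+|c_t^1-c_t^0|\bigr).
\]
\end{lemma}

\begin{proof}
Put $V^\theta=(1-\theta)(X^0-c^0)+\theta(X^1-c^1)$ and $k_t=|f_t(V^1_t)-f_t(V^0_t)|/|V^1_t-V^0_t|$, with $0/0=0$. For a mollification $f^n$, the corresponding quotient is at most $\int_0^1|\nabla f_t^n|(V_t^\theta)\,d\theta$. This is a $CK$-weight, since $\cX$ is convex and $[\,\cdot\,]$ does not increase under translation or mollification. By Lemma~\ref{lem:dens}, $f^n_t(V_t^j)\to f_t(V_t^j)$ almost surely for $t>s$ and $j=0,1$. The conditional Fatou lemma concludes the proof.
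\end{proof}

\subsection{Lipschitz continuity of the integrated rank}

For $X\in\cX$, let $\mu_t^X=\mathcal L(X_t\mid\cG)$, taken from a regular conditional law of the path. Set $S_t^X=(\Gamma_t^X,R_t^X)=\mathsf S_t(X_t,\mu_t^X)$.

\begin{theorem}[Ranks along noisy paths]\label{thm:rank}
For all $X^0,X^1\in\cX$ and $s\le u<t\le T$,
\[
\nn{S^{X^1}-S^{X^0}}_{u,t}\le C\sqrt{t-u}\;\|X^1-X^0\|_{u,t}.
\]
\end{theorem}

\begin{proof}
Put $\eta=|X^1-X^0|$. On $[u,t]$ the two references differ by at most $L\,\E[\sup_{[u,t]}\eta\mid\cG]$. The estimate for $\Gamma$ thus follows from \eqref{eq:hess} and Lemmas~\ref{lem:quot} and~\ref{lem:weight}.

For the ranks, fix a time in $(u,t]$ and omit it from the notation. Let $\phi_j$ be the potential of $\mu^{X^j}$, and let $R^j=\nabla\phi_j(X^j)$. Both conjugates are $\mu^\star$-integrable, so Lemma~\ref{lem:mid} applies. Let $\bar\phi$ and $w_0$ be as in that lemma, and define $w_1$ by exchanging the indices. All these functions are $\cG$-measurable.

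\step{The gaps are quadratic.}
Set $D^0=D_{\phi_1}(X^0,R^0)$ and $D^1=D_{\phi_0}(X^1,R^1)$. Given $\cG$, both $R^0$ and $R^1$ have law $\mu^\star$, and $(X^0,R^0)$ is an optimal coupling. By \eqref{eq:gap} and \eqref{eq:breg},
\[
\E D^0\le\E D_{\phi_1}(X^0,R^1)\le\E\bigl[\eta\,|\nabla\phi_1(X^0)-\nabla\phi_1(X^1)|\bigr].
\]
The same argument applies to $D^1$. Lemmas~\ref{lem:quot} and~\ref{lem:weight} give
\begin{equation}\label{eq:quad}
\E\int_u^t(D_r^0+D_r^1)\,dr\le C\sqrt{t-u}\;\|\eta\|_{u,t}^2.
\end{equation}

\step{Passage through the midpoint.}
The variables $D^j$ and $w_j(X^j)$ are finite almost surely. Hence
\[
|R^1-R^0|\le\sqrt{w_1(X^1)D^1}+|\nabla\bar\phi(X^1)-\nabla\bar\phi(X^0)|+\sqrt{w_0(X^0)D^0}.
\]
The processes $w_j(X^j)$ are $C$-weights by Lemma~\ref{lem:mid}. By Lemma~\ref{lem:quot}, the middle term is at most $k\eta$ for a $C$-weight $k$. Lemma~\ref{lem:weight} and \eqref{eq:quad} now bound the norm $\nn{\cdot}_{u,t}$ of each of the three terms by $C\sqrt{t-u}\,\|\eta\|_{u,t}$.
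\end{proof}

\subsection{Existence, uniqueness and stability}

The \emph{$\cG$-conditional equation} is \eqref{eq:MV} on $[s,T]$ with $\mu_t=\mu_t^X$. For trivial $\cG$ it is \eqref{eq:MV} itself. If $m$ is a given $\cG$-measurable continuous flow in $\mathcal P_2(\R^d)$, the \emph{equation frozen along $m$} is \eqref{eq:MV} with $\mu_t$ replaced by $m_t$ everywhere. For two processes with their signals, we write
\[
\mathsf d_{u,t}(X,X')=\|X-X'\|_{u,t}+\nn{S-S'}_{u,t}.
\]

\begin{theorem}[Well-posedness]\label{thm:wp}
For each $X_s\in L^2(\F_s)$, the $\cG$-conditional equation and each frozen equation have a unique solution. It is a measurable function of $\cG$, $X_s$ and $B$. Two solutions of the same equation satisfy
\begin{equation}\label{eq:lip}
\mathsf d_{s,T}(X,X')^2\le C\,\E|X_s-X'_s|^2 .
\end{equation}
In particular, under each $P\in\mathcal P$, the flows of \eqref{eq:MV} satisfy $\sup_tW_2(\mu_t,\mu'_t)\le CW_2(\mu_0,\mu'_0)$ for all initial laws in $\mathcal P_2(\R^d)$.
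\end{theorem}

\begin{proof}
Every solution belongs to $\cX$. For $X\in\cX$ and $r\ge u$, put
\[
\mathcal T(X)_r=X_u+\int_u^rb(z,X_z,\mu_z^X,S_z^X)\,dz+\int_u^r\sigma(z,X_z,\mu_z^X)\,dB_z .
\]
This process is again in $\cX$, on $[u,T]$. We have $\E W_2^2(\mu_r^X,\mu_r^{X'})\le\E|X_r-X'_r|^2$. Theorem~\ref{thm:rank} and Doob's inequality therefore give
\begin{equation}\label{eq:contr}
\|\mathcal T(X)-\mathcal T(X')\|_{u,t}\le\|X_u-X'_u\|_{L^2}+C\sqrt{t-u}\;\|X-X'\|_{u,t}.
\end{equation}
Divide $[s,T]$ into a bounded number of intervals on which $C\sqrt{t-u}\le\frac12$. Then \eqref{eq:contr} and Theorem~\ref{thm:rank} give uniqueness and \eqref{eq:lip}.

For existence on such an interval, iterate $\mathcal T$ starting from $X_u+B-B_u$. The iterates converge in $\|\cdot\|_{u,t}$ to a process $X$. By Theorem~\ref{thm:rank}, their drifts converge in $\nn{\cdot}_{u,t}$. So $X$ has a drift bounded by $L$ and the diffusion coefficient $\sigma(r,X_r,\mu_r^X)$. It follows that $X\in\cX$, and \eqref{eq:contr} shows that $X$ is a fixed point. The iteration also gives the measurability statement. For trivial $\cG$, it shows that the law of $X$ depends only on that of $(X_s,B)$.

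For a frozen equation, the estimate of Theorem~\ref{thm:rank} is replaced by the same estimate for $\mathsf S_t(X_t,m_t)$. This follows directly from \eqref{eq:hess} and Lemmas~\ref{lem:quot} and~\ref{lem:weight}. The last assertion follows by coupling the initial laws optimally.
\end{proof}

\begin{proposition}[Approximate solutions]\label{prop:pert}
Let $X$ solve the $\cG$-conditional equation. Let $m$ be a $\cG$-measurable continuous flow, let $\hat S$ be bounded and progressively measurable, and suppose that
\[
d\hat X_t=b(t,\hat X_t,m_t,\hat S_t)\,dt+\sigma(t,\hat X_t,m_t)\,dB_t,\qquad \hat X_s\in L^2(\F_s).
\]
Put $\hat\mu_t=\mu_t^{\hat X}$ and $Q=\E|X_s-\hat X_s|^2+\sup_t\E W_2^2(\hat\mu_t,m_t)$. Then
\begin{equation}\label{eq:pert1}
\mathsf d_{s,T}(X,\hat X)^2\le C\bigl(Q+\nn{S^{\hat X}-\hat S}_{s,T}^2\bigr).
\end{equation}
If $\hat X$ solves the equation frozen along $m$, then for every $h\in(0,1]$, with $\ell=\log(e/h)$,
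\begin{equation}\label{eq:pert2}
\mathsf d_{s,T}(X,\hat X)^2\le C\Bigl(Q+\ell\int_s^T\E\,\gap(\hat\mu_t|m_t)\,dt+h^2\ell^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We have $\hat X\in\cX$. On each interval $[u,t]$, the quantity $\|\hat X-\mathcal T(\hat X)\|_{u,t}^2$ is bounded by the right side of \eqref{eq:pert1}. Thus \eqref{eq:pert1} follows from \eqref{eq:contr} and Theorem~\ref{thm:rank}, as \eqref{eq:lip} did.

In the frozen case, Lemma~\ref{lem:quot} gives $|\Gamma_t^{\hat X}-\hat\Gamma_t|\le k_tW_2(\hat\mu_t,m_t)$ with a $C$-weight $k$. The second factor is $\F_s$-measurable. By Lemma~\ref{lem:weight},
\[
\nn{\Gamma^{\hat X}-\hat\Gamma}_{s,T}^2\le C\,\E\int_s^Tk_tW_2^2(\hat\mu_t,m_t)\,dt\le CQ.
\]
Next apply \eqref{eq:onesided} with $\phi=\phi_{m_t}$, $x=\hat X_t$ and $p=R_t^{\hat X}$. The process $\Theta_{\phi_{m_t}}(\hat X_t)$ is a $C\ell$-weight. By \eqref{eq:gap}, $\E D_{\phi_{m_t}}(\hat X_t,R_t^{\hat X})=\E\,\gap(\hat\mu_t|m_t)$. Lemma~\ref{lem:weight} then bounds $\nn{R^{\hat X}-\hat R}_{s,T}^2$ by the last two terms of \eqref{eq:pert2}.
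\end{proof}

\section{Robust propagation of chaos for multivariate ranks}\label{sec:chaos}

\subsection{The particle system and its Yosida regularization}

An \emph{allocation} is a family of probability measures $\pi^1,\dots,\pi^N$ with $\frac1N\sum_i\pi^i=\mu^\star$. For $\bx\in(\R^d)^N$ with empirical measure $\mu_\bx$, put
\[
\cC_N(\bx)=N\cC(\mu_\bx)=\max_{(\pi^i)}\sum_ix^i\cdot\int p\,\pi^i(dp).
\]
Up to a constant, this equals $\frac12|\bx|^2-\frac N2W_2^2(\mu_\bx,\mu^\star)$. It is the support function of a compact convex set. Hence $\partial\cC_N(\bx)$ consists exactly of the vectors of barycentres of the optimal allocations.

For a maximal monotone operator $A$, let $A^\lambda$ be its Yosida approximation when $\lambda>0$, and its element of minimal norm when $\lambda=0$. We use the standard facts \cite{Bre} that $A^\lambda$ is Lipschitz for $\lambda>0$ and that
\begin{equation}\label{eq:yosida}
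A^\lambda(x)\in A\bigl(x-\lambda A^\lambda(x)\bigr).
\end{equation}

Fix $P\in\mathcal P$, $N\ge2L$ and $\lambda\in[0,1]$. Take $N$ independent copies of the model, with noises $B^1,\dots,B^N$. Take square-integrable initial positions $\xi^1,\dots,\xi^N$ that are independent of these copies. They need not be independent of each other. Let $(\F_t)$ be generated by the initial positions and the $N$ filtrations. The particle system is
\begin{equation}\label{eq:part}
\begin{cases}
dX_t^{i,N}=b(t,X_t^{i,N},\mu_t^N,S_t^{i,N})\,dt+\sigma(t,X_t^{i,N},\mu_t^N)\,dB_t^i,\qquad X_0^{i,N}=\xi^i,\\[3pt]
\Gamma_t^{i,N}=(\partial\vartheta)^\lambda\bigl(X_t^{i,N}-\Upsilon_t(\mu_t^N)\bigr),\qquad
(R_t^{i,N})_i=(\partial\cC_N)^\lambda\bigl((X_t^{i,N})_i\bigr),
\end{cases}
\end{equation}
where $S^{i,N}=(\Gamma^{i,N},R^{i,N})$ and $\mu_t^N=\frac1N\sum_i\delta_{X_t^{i,N}}$.

\begin{lemma}[Well-posedness of the particle system]
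The system \eqref{eq:part} has a unique strong solution.
\end{lemma}

\begin{proof}
For $\lambda>0$ the coefficients are Lipschitz. For $\lambda=0$ we repeat the proof of Theorem~\ref{thm:wp} for a frozen equation, in dimension $Nd$ and with constants depending on $N$. We only need to check that the signals satisfy the assumption of Lemma~\ref{lem:quot}.

For $\nabla\cC_N$ this is \eqref{eq:hess}. Let $f(\bx)=\nabla\vartheta(x^i-\Upsilon_t(\mu_\bx))$. If $\vartheta$ is smooth, then $|\nabla f|\le C_N(\Delta\vartheta)(x^i-\Upsilon_t(\mu_\bx))$. Since $N\ge2L$, the map $x^i\mapsto x^i-\Upsilon_t(\mu_\bx)$ is bi-Lipschitz with constants $\frac12$ and $\frac32$. Integrating first in $x^i$ and using \eqref{eq:hess} bounds $[\,|\nabla f|\,]$. The general case follows by mollifying $\vartheta$.
\end{proof}

From now on,
\[
h=N^{-1/(d\vee2)}\vee\lambda,\qquad\ell=\log(e/h).
\]
We shall use repeatedly that $e^{-c\ell^2}\le C_nh^n$ for every $n$.

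\subsection{Sampling error for conditionally independent particles}

A bound on $W_2^2(\mu,m)$ controls $\gap(\mu|m)$ in general only through its square root. The next result gives both quantities the same bound, apart from an integrable factor in time.

\begin{proposition}[Sampling error]\label{prop:sample}
Let $X^1,\dots,X^N$ be processes on $[s,T]$ that are conditionally independent given $\F_s$, with $X^i$ in the class $\cX$ of $B^i$. Let $\bar\mu_t$ be their empirical measure and $m_t=\E_s\bar\mu_t$. For $\varrho\ge\ell$, put
\[
\err_s=h^2\ell^3\varrho^d+\E\,\bar\mu_s(|x|>\varrho).
\]
Then, for $s<t\le T$,
\[
\E\,W_2^2(\bar\mu_t,m_t)\le C\err_s,\qquad\E\,\gap(\bar\mu_t|m_t)\le C\err_s\,(t-s)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi_{m_t}$ and $\Theta=\Theta_\phi$. Both are $\F_s$-measurable. Since $m_t$ has a density, $\nabla\phi$ sends it to $\mu^\star$. By \eqref{eq:gap}, it suffices to couple $U\sim m_t$ with $V\sim\bar\mu_t$ so that the two costs $|V-U|^2$ and $D_\phi(V,\nabla\phi(U))$ are small on average. The second cost is at most $2L|V-U|$.

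Let $J=\{i:|X_s^i|\le\varrho\}$. For $i\notin J$, couple $\delta_{X_t^i}$ with the conditional law of $X_t^i$. By \eqref{eq:tail}, these indices contribute at most $C\,\E\bar\mu_s(|x|>\varrho)$. It remains to couple $\mu'=\frac1N\sum_{i\in J}\delta_{X_t^i}$ with $m'=\E_s\mu'$.

\step{A flux along each path.}
Let $\zeta$ be the probability density proportional to $(1-|x|^2)_+^3$. It satisfies $\zeta^2+|\nabla\zeta|^2\le C\zeta$. Put $\zeta_\delta=\delta^{-d}\zeta(\cdot/\delta)$ and $\delta_r=(h^2+t-r)^{1/2}$. For $f\in C_c^\infty$, It\^o's formula and the stochastic Fubini theorem give
\[
(f*\zeta_h)(X_t^i)-(f*\zeta_{\delta_s})(X_s^i)=\int\nabla f(y)\cdot A^i(y)\,dy,
\]
where
\[
A^i(y)=\int_s^t\zeta_{\delta_r}(y-X_r^i)\Bigl(dX_r^i-\frac{y-X_r^i}{2\delta_r^2}\,dr\Bigr)-\frac12\int_s^td\langle X^i\rangle_r\,\nabla\zeta_{\delta_r}(y-X_r^i).
\]
Set $\tilde\mu=\mu'*\zeta_h$, $\tilde m=m'*\zeta_h$ and $F=\frac1N\sum_{i\in J}(A^i-\E_sA^i)$. Then
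\begin{equation}\label{eq:flux}
\tilde\mu-\tilde m+\operatorname{div}F=0.
\end{equation}
It\^o's isometry, the Cauchy--Schwarz inequality and $\int_s^t\delta_r^{-2}dr\le C\ell$ give
\begin{equation}\label{eq:A}
\E_s|A^i(y)|^2\le C\ell\int_s^t\delta_r^{-d}\,\E_s\zeta_{\delta_r}(y-X_r^i)\,dr .
\end{equation}

\step{The variance of the flux.}
We claim that
\begin{equation}\label{eq:lower}
\E_r\zeta_h(y-X_t^i)\ge c\,\zeta_{\delta_r}(y-X_r^i).
\end{equation}
Put $z=y-X_r^i$ and $\tau=t-r$. We may assume that $|z|\le\delta_r$. By \eqref{eq:dens}, the left side is at least $c$ times the average of $\zeta_h$ over $\Ball(z,3\sqrt\tau)$. If $\sqrt\tau\ge h$, this ball contains the support of $\zeta_h$, so the average is at least $c\delta_r^{-d}$.

If $\sqrt\tau<h$, let $z'=hz/\delta_r$. Then $|z-z'|\le\sqrt\tau$ and $\zeta_h(z')\ge\zeta_{\delta_r}(z)$. We have $\zeta_h\ge c\,\zeta_h(z')$ on $\Ball(0,|z'|\vee\frac h2)$. This ball contains a ball of radius $\sqrt\tau/2$ that lies in $\Ball(z,3\sqrt\tau)$. This proves \eqref{eq:lower}.

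The choice of $h$ gives $N^{-1}\int_s^t\delta_r^{-d}dr\le Ch^2\ell$ in every dimension. Conditional independence, \eqref{eq:A} and \eqref{eq:lower} now yield
\begin{equation}\label{eq:var}
\E_s|F(y)|^2\le Ch^2\ell^2\,\tilde m(y).
\end{equation}
Let $O=\Ball(0,2\varrho)$. By \eqref{eq:tail}, $\tilde m(y)\le Ch^{-d}e^{-c|y|^2}$ outside $O$. Hence $F\in L^1$ almost surely, and
\begin{equation}\label{eq:out}
h^{-1}\,\E\int_{O^c}|F|\le C\ell h^{-d/2}e^{-c\varrho^2}.
\end{equation}

\step{From the flux to a coupling.}
Fix a realization, and let $n_u=(1-u)\tilde m+u\tilde\mu$ for $u\in[0,1]$. By \eqref{eq:var}, $F$ vanishes almost everywhere on $\{\tilde m=0\}$. By \eqref{eq:flux}, $n$ solves the continuity equation with velocity $F/n_u$.

We use the superposition principle \cite[Theorem 3.4]{AC}: a finite nonnegative solution of the continuity equation with integrable flux is the family of time marginals of a measure on absolutely continuous integral curves of the velocity. Let $\mathbf Q$ be such a measure on curves $(\gamma_u)_{u\in[0,1]}$. Its mass is at most one. By gluing, extend it to carry $U\sim m'$ and $V\sim\mu'$ with $|U-\gamma_0|\le h$ and $|V-\gamma_1|\le h$. The bounds below depend only on $F$, $\mu'$, $m'$ and $\Theta$, so $\mathbf Q$ need not be chosen measurably.

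The curves whose length outside $O$ exceeds $h$ have mass at most $h^{-1}\int_{O^c}|F|$. The expected fourth moments of $\mu'$ and $m'$ are at most $C\varrho^4$. By the Cauchy--Schwarz inequality, \eqref{eq:out} and $\varrho\ge\ell$, these curves contribute at most $Ch^2$ to both expected costs.

For any other curve, let $\Lambda$ be its length inside $O$. The points $U$, $V$ and $\gamma_u$, $u\in[0,1]$, are all within distance $\Lambda+3h$ of each other. By \eqref{eq:breg} and \eqref{eq:osc},
\begin{align*}
D_\phi(V,\nabla\phi(U))&\le(\Lambda+3h)^2\min\Bigl\{\Theta(U),\min_u\Theta(\gamma_u)\Bigr\}\\
&\le2\Bigl(\int_0^1\sqrt{\Theta(\gamma_u)}\,|\dot\gamma_u|\,\mathbf 1_O(\gamma_u)\,du\Bigr)^2+18h^2\Theta(U).
\end{align*}
By Minkowski's inequality and $n_u\ge(1-u)\tilde m$, the $\mathbf Q$-integral of the right side is at most
\[
8\int_O\Theta\,\frac{|F|^2}{\tilde m}+18h^2\int\Theta\,dm'.
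\]
We have $\int_O\Theta\le C\ell\varrho^d$. By \eqref{eq:var} and \eqref{eq:dens}, the expectation of the last display is therefore at most
\[
Ch^2\ell^3\varrho^d+Ch^2\ell\,(t-s)^{-1/2}.
\]
The same computation with $\Theta$ replaced by $1$ bounds the cost $|V-U|^2$ by $Ch^2\ell^2\varrho^d$.
\end{proof}

\subsection{Comparison on a short interval}

Fix $\varrho\ge\ell$ and put
\[
\err=h^2\ell^3\varrho^d+\E\,\mu_0^N(|x|>\varrho).
\]
Add to the filtration at time zero an independent uniform index $I\in\{1,\dots,N\}$. A process on the enlarged space is the same as a family of $N$ processes on the original space, and expectation now includes the average over $i$. The volatility of $B^I$ satisfies \eqref{eq:forecast}, so Section~\ref{sec:forward} applies to this noise. We write $\cG_s$ for the original $\sigma$-field at time $s$, which does not contain $I$, and we put $(X^N,S^N)=(X^{I,N},S^{I,N})$.

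For $s<T$, let $(X^{[s]},S^{[s]})$ be the solution of the $\cG_s$-conditional equation started from $X_s^N$. Denote its components by $X^{i,[s]}$, their empirical measure by $\bar\mu_t^{[s]}$, and its flow by
\[
m_t^{[s]}=\mathcal L(X_t^{[s]}\mid\cG_s)=\E\bigl[\bar\mu_t^{[s]}\mid\cG_s\bigr].
\]
The component $X^{i,[s]}$ solves the equation frozen along $m^{[s]}$ with noise $B^i$. It is thus a function of $\cG_s$ and $B^i$, and the components are conditionally independent given $\cG_s$.

By \eqref{eq:tail}, $\E\mu_s^N(|x|>2\varrho)\le C\err$. Proposition~\ref{prop:sample}, with $2\varrho$ in place of $\varrho$, gives
\begin{equation}\label{eq:sample}
\E\,W_2^2(\bar\mu_t^{[s]},m_t^{[s]})\le C\err,\qquad
\E\,\gap(\bar\mu_t^{[s]}|m_t^{[s]})\le C\err\,(t-s)^{-1/2}\qquad(s<t\le T).
\end{equation}

\begin{lemma}[Local error]\label{lem:local}
There is a constant $c_0>0$ such that $\mathsf d_{s,t}(X^N,X^{[s]})^2\le C\err$ whenever $0\le s<t\le T$ and $t-s\le c_0\ell^{-2}$.
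\end{lemma}

\begin{proof}
Write $m=m^{[s]}$, $\bar\mu=\bar\mu^{[s]}$, $z^i=X^{i,[s]}$ and $\Delta^i=X^{i,N}-z^i$. Define
\begin{align*}
\eta_r^i&=|\Delta_r^i|+\Bigl(\frac1N\sum_j|\Delta_r^j|^2\Bigr)^{1/2}+h\ell,\\
k_r^i&=\Theta_{\phi_{m_r}}(z_r^i)+\Theta_\vartheta\bigl(z_r^i-\Upsilon_r(m_r)\bigr).
\end{align*}
Then $k^I$ is a $C\ell$-weight, and $\|\eta^I\|_{s,t}\le2\|\Delta^I\|_{s,t}+h\ell$. Put $\kappa=\ell\sqrt{t-s}$, and assume that $\kappa\le1$.

\step{The loss-aversion signal.}
Given $\cG_s$, the vector $\Upsilon_r(\bar\mu_r)-\Upsilon_r(m_r)$ is an average of $N$ independent centred vectors. They are uniformly sub-Gaussian by \eqref{eq:tail}. Since $Nh^2\ge1$, the event $\Omega_r$ on which this average exceeds $h\ell$ in norm has probability at most $Ce^{-c\ell^2}\le Ch^2$. By \eqref{eq:yosida}, \eqref{eq:osc} and $\lambda\le h$,
\[
|\Gamma_r^{i,N}-\Gamma_r^{i,[s]}|\le Ck_r^i\eta_r^i+2L\mathbf 1_{\Omega_r}.
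\]

\step{The ranks.}
Fix a time and a realization, and write $D=D_{\phi_m}$. By \eqref{eq:yosida}, the ranks $R^{i,N}$ are the barycentres of an allocation $(\pi^i)$ that is optimal for the points $x^i=X^{i,N}-\lambda R^{i,N}$. These points satisfy $|x^i-z^i|+h\le C\eta^i$. Let $(\bar\pi^i)$ be an optimal allocation for the points $z^i$, and put $\omega=\frac1N\sum_ik^i(\eta^i)^2$.

We use, in order, the convexity of $D$ in $p$ together with \eqref{eq:triangle}, the optimality of $(\pi^i)$, and \eqref{eq:triangle} again:
\begin{align*}
\frac1N\sum_iD(z^i,R^{i,N})&\le\frac2N\sum_i\int D(x^i,p)\,\pi^i(dp)+C\omega\\
&\le\frac2N\sum_i\int D(x^i,p)\,\bar\pi^i(dp)+C\omega
\ \le\ 4\,\gap(\bar\mu|m)+C\omega .
\end{align*}
By \eqref{eq:sample} and Lemma~\ref{lem:weight}, the expected integral of the left side over $[s,t]$ is at most $C\err+C\kappa\|\eta^I\|_{s,t}^2$. On the other hand, \eqref{eq:onesided} gives
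\[
|R^{i,N}-R^{i,[s]}|\le2\sqrt{k^iD(z^i,R^{i,N})}+hk^i.
\]

\step{Absorption.}
Apply Lemma~\ref{lem:weight} to both signals. Since $h^2\ell^2\le\err$, we obtain
\[
\nn{S^N-S^{[s]}}_{s,t}^2\le C\kappa^2\|\Delta^I\|_{s,t}^2+C\err .
\]
By \eqref{eq:sample}, $\E W_2^2(\mu_r^N,m_r)\le2\,\E|\Delta_r^I|^2+C\err$. Subtracting the two equations and using $\Delta_s^I=0$ gives
\[
\|\Delta^I\|_{s,t}^2\le C\nn{S^N-S^{[s]}}_{s,t}^2+C(t-s)\bigl(\|\Delta^I\|_{s,t}^2+\err\bigr)\le C\kappa^2\|\Delta^I\|_{s,t}^2+C\err .
\]
The left side is finite, and $\kappa^2\le c_0$. A small $c_0$ gives the result.
\end{proof}

\subsection{The propagation of chaos theorem}

Let $\mu_0\in\mathcal P_2(\R^d)$, and let $(\mu_t)$ be the flow of \eqref{eq:MV} under $P$. Let $(\bar X^i,\bar S^i)$ solve the equation frozen along $(\mu_t)$, with initial position $\xi^i$ and noise $B^i$. If the $\xi^i$ are independent with law $\mu_0$, these are independent copies of the solution of \eqref{eq:MV}. Define
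\begin{align*}
\mathcal E^P_{N,\lambda}={}&\sup_{t\le T}\E\,W_2^2(\mu_t^N,\mu_t)\\
&+\frac1N\sum_{i=1}^N\E\Bigl[\sup_{t\le T}|X_t^{i,N}-\bar X_t^i|^2+\Bigl(\int_0^T|S_t^{i,N}-\bar S_t^i|\,dt\Bigr)^2\Bigr].
\end{align*}

\begin{theorem}[Robust propagation of chaos]\label{thm:main}
Assume Hypotheses~\ref{H1}--\ref{H3}. Let $N\ge2L$, $\lambda\in[0,1]$, $h=N^{-1/(d\vee2)}\vee\lambda$ and $\ell=\log(e/h)$. For every $\varrho\ge\ell$,
\begin{equation}\label{eq:main}
\sup_{P\in\mathcal P}\mathcal E^P_{N,\lambda}\le C\Bigl(\E\,W_2^2(\mu_0^N,\mu_0)+h^2\ell^8\varrho^d+\ell^5\,\E\,\mu_0^N(|x|>\varrho)\Bigr).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If $\frac1N\sum_i\E\,e^{|\xi^i|/M}\le M$ for some $M\ge1$, then
\[
\sup_{P\in\mathcal P}\mathcal E^P_{N,\lambda}\le C_M\bigl(\E\,W_2^2(\mu_0^N,\mu_0)+h^2\ell^{d+8}\bigr).
\]
\item[(ii)] If the $\xi^i$ are independent with law $\mu_0\in\mathcal P_2(\R^d)$, then $\sup_P\mathcal E^P_{N,\lambda}\to0$ as $N\to\infty$ and $\lambda\to0$, with no relation imposed between $N$ and $\lambda$.
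\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lceil T\ell^2/c_0\rceil\le C\ell^2$ and $t_k=kT/n$. Let $X^{(k)}$, with its signal, equal $X^N$ on $[0,t_k]$ and $X^{[t_k]}$ afterwards. Thus $X^{(n)}=X^N$. Write $m^{(k)}=m^{[t_k]}$ and $\bar\mu^{(k)}=\bar\mu^{[t_k]}$.

\step{Two consecutive restarts.}
The processes $X^{(k)}$ and $X^{(k+1)}$ agree up to $t_k$. Lemma~\ref{lem:local} compares them on $[t_k,t_{k+1}]$.

On $[t_{k+1},T]$ we apply Proposition~\ref{prop:pert} with $\cG=\cG_{t_{k+1}}$. There $X^{(k+1)}$ solves the conditional equation, and $X^{(k)}$ solves the equation frozen along $m^{(k)}$. The conditional law of $X_t^{(k)}$ is $\hat\mu_t=\E[\bar\mu_t^{(k)}\mid\cG]$. By Jensen's inequality and \eqref{eq:sample},
\[
\E\,W_2^2(\hat\mu_t,m_t^{(k)})\le C\err,\qquad\int_{t_{k+1}}^T\E\,\gap(\hat\mu_t|m_t^{(k)})\,dt\le C\err .
\]
Thus \eqref{eq:pert2} gives the first of the two bounds
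\begin{equation}\label{eq:consec}
\mathsf d_{0,T}(X^{(k+1)},X^{(k)})^2\le C\ell\err,\qquad
\E\,W_2^2(m_t^{(k+1)},m_t^{(k)})\le C\ell\err .
\end{equation}
The second holds for $k+1<n$ and $t\ge t_{k+1}$. It follows from the first, because $\E W_2^2(m_t^{(k+1)},\hat\mu_t)\le\E|X_t^{(k+1)}-X_t^{(k)}|^2$.

\step{The initial law.}
Add at time zero a variable $U$ such that, given $\cG_0$, the pair $(\xi^I,U)$ is an optimal coupling of $\mu_0^N$ and $\mu_0$. A measurable choice exists by \cite[Corollary 5.22]{Vil}, and we make it independently of the $N$ copies of the model. Let $X'$ solve the equation frozen along $(\mu_t)$, with initial position $U$ and noise $B^I$.

The pair $(U,B^I)$ is independent of $\cG_0$ and has law $\mu_0\otimes\mathcal L(B)$. Hence $\mathcal L(X'_t\mid\cG_0)=\mu_t$, and $X'$ also solves the $\cG_0$-conditional equation. Apply \eqref{eq:lip} to the pair $(X^{(0)},X')$ and then to the pair $(X',\bar X^I)$. This gives
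\begin{equation}\label{eq:init}
\mathsf d_{0,T}(X^{(0)},\bar X^I)^2+\sup_t\E\,W_2^2(m_t^{(0)},\mu_t)\le C\,\E\,W_2^2(\mu_0^N,\mu_0).
\end{equation}

\step{Summation.}
By \eqref{eq:consec}, \eqref{eq:init} and the triangle inequality,
\[
\mathsf d_{0,T}(X^N,\bar X^I)^2\le C\,\E\,W_2^2(\mu_0^N,\mu_0)+Cn^2\ell\err .
\]
For $t\in[t_k,t_{k+1}]$, join $\mu_t^N$ to $\mu_t$ through $\bar\mu_t^{(k)},m_t^{(k)},\dots,m_t^{(0)}$. Lemma~\ref{lem:local}, \eqref{eq:sample}, \eqref{eq:consec} and \eqref{eq:init} give the same bound for $\E W_2^2(\mu_t^N,\mu_t)$. Since $n^2\ell\le C\ell^5$ and no constant depends on $P$, this proves \eqref{eq:main}.

For (i), take $\varrho=2M\ell$. For (ii), take $\varrho=\ell h^{-1/d}$ and use Chebyshev's inequality, together with the convergence $\E W_2^2(\mu_0^N,\mu_0)\to0$.
\end{proof}

\begin{proposition}[Optimality in $N$]
For all data, all $N\ge2L$ and all $\lambda\in[0,1]$,
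\[
\sup_{t\le T}\E\,W_2^2(\mu_t^N,\mu_t)\ge c\bigl(\E\,W_2^2(\mu_0^N,\mu_0)+N^{-2/d}\bigr).
\]
For $d=1$, the power $N^{-1}$ in Theorem~\ref{thm:main}(i) cannot be improved in general.
\end{proposition}

\begin{proof}
The first term is the value at $t=0$. By Lemma~\ref{lem:dens}, the density of $\mu_T$ is bounded by a constant. Any $N$ balls of radius $cN^{-1/d}$ therefore carry at most half of its mass, so $W_2^2(\mu_T^N,\mu_T)\ge cN^{-2/d}$. For $d=1$, take $b=0$, $\sigma=a=1$, $\xi^i=0$ and $\mu_0=\delta_0$. Comparing the means gives $\E W_2^2(\mu_T^N,\mu_T)\ge T/N$.
\end{proof}

\begin{remark}[The loss-aversion model]\label{rem:linear}
If $\vartheta$ is positively homogeneous, Theorem~\ref{thm:main} remains valid when a term $-c_1x$ is added to the drift, with constants that also depend on $c_1$. Indeed, $\partial\vartheta$ and the ranks are invariant under dilations. Hence $e^{c_1t}X_t$ solves a system that satisfies our hypotheses with a larger $L$, and with $\chi_t(x)$ replaced by $e^{c_1t}\chi_t(e^{-c_1t}x)$. The Yosida parameter becomes $e^{c_1t}\lambda$. It enters the estimates only through the bound $Ch$ on the shift in \eqref{eq:yosida}. This covers the drift $-\Gamma-\varepsilon x-\beta(x-R)$ associated with \eqref{eq:ALA}, for either sign of $\beta$.
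\end{remark}

\subsection{Ranks defined by optimal assignment}

If the target is uniform on $N$ points and $\lambda=0$, the ranks in \eqref{eq:part} are, at almost every time, those of the optimal assignment to these points. Our constants do not depend on the target, so it may vary with $N$.

\begin{corollary}[Approximate targets]\label{cor:grid}
Let the particle system use a target $\nu$ supported in $\{|p|\le L\}$, with $\delta=W_2(\nu,\mu^\star)\in(0,1]$. Let $(\mu_t)$ still be the flow for the target $\mu^\star$. Then $\sup_P\sup_t\E W_2^2(\mu_t^N,\mu_t)$ is bounded by the right side of \eqref{eq:main} plus $C'\delta\log(e/\delta)$, where $C'$ also depends on the second moment of $\mu_0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} for the target $\nu$, it suffices to compare the solutions $X$ and $\hat X$ of \eqref{eq:MV} for $\mu^\star$ and $\nu$, with the same initial position. Let $\hat R$ be the rank of $\hat X$ for $\nu$, and let $\hat\mu_t=\mathcal L(\hat X_t)$.

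Take an optimal coupling of $\nu$ and $\mu^\star$, and let $\bar p(p')$ be the conditional mean of its second coordinate given that the first equals $p'$. Then $\tilde R_t=\bar p(\hat R_t)$ satisfies $\E|\tilde R_t-\hat R_t|^2\le\delta^2$. By gluing, the maxima in \eqref{eq:dual} for the two targets differ at $\hat\mu_t$ by at most $\delta\|\hat X_t\|_{L^2}$. Together with Jensen's inequality, this gives
\[
\E D_{\phi_{\hat\mu_t}}(\hat X_t,\tilde R_t)\le\cC(\hat\mu_t)-\E[\hat X_t\cdot\tilde R_t]\le2\delta\|\hat X_t\|_{L^2}.
\]
Now use \eqref{eq:onesided} at resolution $\delta$, and Lemma~\ref{lem:weight}. They give $\nn{R^{\hat X}-\hat R}_{0,T}^2\le C'\delta\log(e/\delta)$. We conclude by \eqref{eq:pert1} with $m=\hat\mu$.
\end{proof}

\subsection{The backward component}

Let $f(t,x,\mu,S,y,z,n)$, $g(x,\mu)$ and $\psi(y)$ be real Borel functions that are $L$-Lipschitz in all variables other than time. Assume that they are bounded by $L$ when $\mu=\delta_0$ and all other variables except time vanish. Consider
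\begin{align*}
Y_t^{i,N}={}&g(X_T^{i,N},\mu_T^N)-\int_t^TZ_r^{i,N}dB_r^i-(M_T^{i,N}-M_t^{i,N})\\
&+\int_t^Tf\Bigl(r,X_r^{i,N},\mu_r^N,S_r^{i,N},Y_r^{i,N},Z_r^{i,N},\frac1N\sum_j\psi(Y_r^{j,N})\Bigr)dr .
\end{align*}
Here $M^{i,N}$ is a square-integrable martingale that starts at zero and is orthogonal to $B^i$. It accounts for the noises of the other particles and for any additional randomness in the volatility.

Let $(\bar Y^i,\bar Z^i,\bar M^i)$ solve the same equation with $(\bar X^i,\mu,\bar S^i)$ as forward data and with $\E\psi(\bar Y_r^i)$ as last argument. Both systems are Lipschitz in the unknowns. They are well posed by the usual contraction argument in a general filtration \cite[Section 5]{EPQ}.

\begin{corollary}[Backward propagation of chaos]\label{cor:back}
Let the $\xi^i$ be independent with law $\mu_0$. For every $P\in\mathcal P$ and every $\lambda\in[0,1]$,
\[
\frac1N\sum_i\E\Bigl[\sup_{t\le T}|Y_t^{i,N}-\bar Y_t^i|^2+\int_0^T|Z_t^{i,N}-\bar Z_t^i|^2dt\Bigr]\le C'\bigl(\mathcal E_{N,\lambda}^P+N^{-1}\bigr),
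\]
where $C'$ also depends on the second moment of $\mu_0$.
\end{corollary}

\begin{proof}
Let $\Delta$ denote the difference between a particle quantity and its limiting counterpart. The generators differ by a term bounded by $L(|\Delta Y^i|+|\Delta Z^i|)$, plus a term $e^i$ with
\[
|e^i|\le C\Bigl(|\Delta X^i|+W_2(\mu^N,\mu)+|\Delta S^i|+\frac1N\sum_j|\Delta Y^j|+\Bigl|\frac1N\sum_j\psi(\bar Y^j)-\E\psi(\bar Y^1)\Bigr|\Bigr).
\]
The $\bar Y^j$ are independent and identically distributed, so the last term has second moment at most $C'/N$.

The process $\Delta Y_r^i+\int_t^re^i$ solves a backward equation on $[t,T]$ whose generator is bounded by $L(|y|+|z|)+L\int_t^T|e^i|$. The standard $L^2$ estimate for this equation gives
\[
\E\Bigl[\sup_{[t,T]}|\Delta Y^i|^2+\int_t^T|\Delta Z_r^i|^2dr\Bigr]\le C\bigl(\E|\Delta Y_T^i|^2+\nn{e^i}_{t,T}^2\bigr).
\]
Average over $i$, use the Lipschitz bound on $g$, and apply Gronwall's lemma backward in time.
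\end{proof}

\section{Discussion, limitations and open questions}\label{sec:disc}

\subsection{The noise}

No non-contact condition is assumed at the threshold of $\vartheta$ or at the discontinuities of the transport map. Lemma~\ref{lem:dens} takes its place. In exchange, our assumptions on the noise are stronger than those of \cite{KMBM}. We exclude degenerate diffusion coefficients and adapted volatilities that violate \eqref{eq:forecast}. We do not know whether Theorem~\ref{thm:rank} holds for every bounded elliptic adapted volatility. The noises of different particles are independent, and the rank does not enter the diffusion coefficient.

\subsection{The rate and the target}

The lower bound concerns the power of $N$ in the Wasserstein distance between empirical and limiting laws. We do not claim optimality for the trajectory error, the power of the logarithm, the dependence on $\lambda$, or the grid error in Corollary~\ref{cor:grid}. For independent initial positions, the initial term is estimated in \cite{FG}. It can dominate the other term when $d\le3$. The constants depend on the horizon and on the radius of the support of $\mu^\star$. Unbounded targets, such as the Gaussian law, and estimates uniform in time are not treated.

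\section*{Conclusion}

A Wasserstein penalty that acts on the agents turns a mean-field model into a multivariate rank-based diffusion. For compactly supported targets and the elliptic noises considered here, the integrated rank is a Lipschitz function of the trajectory. When the initial positions have an exponential moment, the empirical measure then approximates the limit as well as its initial error and its number of atoms allow in dimension $d\ge2$, up to a power of $\log N$.

\end{document}
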